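# Envy-freeness for Non-identical Random Items: Just Compare Two Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dividing $m$ indivisible goods among $n$ agents with additive utilities. Each good has its own distribution on $[0,1]$, from which the agents' utilities are drawn independently. Kale, Kulkarni and Garg (2025) showed that an allocation that is both envy-free and of maximum social welfare is likely to exist when $n=O(m/\log m)$. We give a short proof whose only tail bound is Markov's inequality. If the densities are at most $\beta$ and $n\le m/(432\beta^2\log m)$, such an allocation exists with probability at least $1-1/m$. Under the same assumptions, the proof shows that sampling two agents per good suffices for envy-freeness. For densities bounded above and below on $[0,1]$, we also give short proofs of their results for a small number of goods.

## 1 Introduction

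A division of indivisible goods is *envy-free* if nobody would rather have another agent's bundle. It has *maximum social welfare* if every good goes to an agent who values it most. These goals can conflict: if one agent values every good more than the others do, maximizing welfare leaves the others with nothing. When there are many goods and utilities are random, the conflict usually disappears. This paper asks,

*How little is needed to prove that the welfare-maximizing allocation is envy-free?*

Dickerson et al. (2014) proved the first result of this kind, for identically distributed goods and $m=\Omega(n\log n)$. Manurangsi and Suksompong (2020, 2021) handled smaller $m$ using matchings and round robin. Bai and Gölz (2022) allowed each agent her own distribution, Garg, Narayan and Shen (2025) gave a mechanism that is truthful in expectation, and Dang et al. (2026) allowed noisy observations. Kale, Kulkarni and Garg (2025), whom we cite as KKG, allowed each *good* its own distribution. Their main theorem extends the result of Dickerson et al. to that model, and they complement it with results on sampling and on small $m$.

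We give a simpler proof of their main theorem, contained entirely in Section 4. We also reprove their other results for goods, using none of their lemmas.

### 1.1 Our Model

**Fair allocation problem.** There is a set $N$ of $n\ge2$ agents and a set $M$ of $m\ge2$ goods. Agent $i$ has utility $u_i(j)\in[0,1]$ for good $j$, and $u_i(S)=\sum_{j\in S}u_i(j)$. An allocation is a partition $(A_1,\dots,A_n)$ of $M$.

**Distributions of utilities.** All $nm$ utilities are independent, with $u_i(j)\sim\mathcal U_j$. We write $F_j$ for the distribution function of $\mathcal U_j$, $\mu_j$ for its mean, and $\bar\mu=\frac1m\sum_j\mu_j$. The distributions are *$(\alpha,\beta)$-PDF bounded* if they have densities $f_j$ with $\alpha\le f_j\le\beta$ on $[0,1]$. Here $\alpha,\beta>0$ are the quantities $\alpha_{min},\beta_{max}$ of KKG, and asymptotic notation treats them as constants. The main theorem needs only the upper bound $\beta$.

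**Fairness and efficiency notions.** An allocation is *envy-free* if $u_i(A_i)\ge u_i(A_k)$ for all $i,k$. It is *proportional* if $u_i(A_i)\ge u_i(M)/n$ for all $i$. Summing over $k$ shows that envy-freeness implies proportionality. The *social welfare* is $\sum_iu_i(A_i)$.

Logarithms are natural, and "with high probability" means with probability tending to $1$ as $n\to\infty$.

## 2 Our Contribution and Techniques

### 2.1 Large Number of Items

The main result is Theorem 2.1 of KKG, with an explicit constant.

**Theorem 1.** *Suppose every $\mathcal U_j$ has a density bounded above by $\beta$. Then the welfare-maximizing allocation is envy-free with probability at least*
$$1-n^2\exp\Big(-\frac{m}{144\beta^2n}\Big).$$
*This is at least $1-1/m$ whenever $n\le m/(432\beta^2\log m)$.*

The proof in KKG follows Dickerson et al. It first shows that an agent's expected utility for a good is higher conditioned on winning it than on losing it. It then introduces stochastically dominating variables, places a threshold between the values of two bundles, and applies a separate Chernoff bound on each side. Bai and Gölz (2022) also combine a conditional gap with two tail bounds. Dang et al. (2026) derive their conditional gap from a strict correlation inequality.

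We keep the allocation rule and the union bound over pairs of agents. The rest of the proof concerns just two numbers,
$$P=\mathbb E[u_i(A_i)]\qquad\text{and}\qquad Q=\mathbb E[u_i(A_k)].$$
One application of Markov's inequality shows that $i$ envies $k$ with probability at most $e^{-(\sqrt P-\sqrt Q)^2}$, and symmetry gives two linear equations for $P$ and $Q$. There is no conditioning, domination, threshold or variance estimate, and no concentration theorem is cited.

The ingredients are classical. The bound $e^{-(\sqrt P-\sqrt Q)^2}$ is Chernoff's bound for a difference of two Poisson variables, and its exponent is familiar from community detection (Abbe, Bandeira and Hall 2016). Bounding an exponential by its chord is the device of Hoeffding (1963). Our two equations are summed, unconditional forms of identities in KKG's Lemma 4.1.

Envy has also been treated as a single signed sum before. Benadè et al. (2018) and Neoh and Teh (2026) do so with Bernstein's inequality, which requires a variance bound. Dang et al. (2026, Lemma 3) use Hoeffding's inequality, which here would give an exponent of order only $m/n^2$.

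### 2.2 Sampling Algorithms

For $2\le s\le n$, let $\mathrm{Sample}(s)$ be the following online rule of KKG. Independently for each good, choose a uniformly random set of $s$ agents and give the good to the one who values it most, breaking ties uniformly at random. Put
$$g_s=\frac1m\sum_{j\in M}\int_0^1\big(F_j(x)-F_j(x)^s\big)\,dx .$$

**Theorem 2.** *Let the $\mathcal U_j$ be arbitrary distributions on $[0,1]$, and let $2\le s\le n$.*

*(a) The output of $\mathrm{Sample}(s)$ is envy-free with probability at least $1-n^2e^{-g_s^2m/(4n)}$. If all $\mathcal U_j$ have densities at most $\beta$, then $g_s\ge1/(6\beta)$. If all $\mathcal U_j$ put mass at least $\alpha$ on the value $1$, then $g_s\ge\alpha(1-\bar\mu)$.*

*(b) Suppose $\Pr[u_i(j)\ge1-\eta]\ge p>0$ for all $j$, where $0\le\eta\le1$, and $s\ge\min\{n,(2\log m)/p\}$. Then, with probability at least $1-1/m$, the welfare is at least $1-\eta$ times the maximum.*

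Part (a) has the same proof as Theorem 1. It replaces the three separate envy analyses in KKG's Theorems 2.2–2.4.

### 2.3 Small Number of Items

**Theorem 3.** *Suppose the distributions are $(\alpha,\beta)$-PDF bounded, $n$ divides $m$, and $m\ge3n$. Then an envy-free allocation exists with high probability.*

This contains KKG's Theorem 2.5, which assumes $m\ge5n$. The argument is essentially that of Manurangsi and Suksompong (2020) for identical distributions, where they also cover $m=2n$. We shorten it by using three goods as a witness for envy, whatever the bundle size.

**Theorem 4.** *Suppose the distributions are $(\alpha,\beta)$-PDF bounded, $r=\lfloor m/n\rfloor\ge1$, and $\bar\mu\le r/(r+1)$. Then a proportional allocation exists with high probability.*

This contains KKG's Theorem 2.6, where the means are at most $1/2$ and $n\le m\le2n$. It also contains their Theorem 2.7, where the means are at most $c<1$ and $r\ge2(3+c)/(1-c)$, since $r\ge c/(1-c)$ is enough for us.

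The plan is due to Manurangsi and Suksompong (2021) and is also followed by KKG: match first, then give an extra good to the at most $0.6n$ agents who may need one. We replace their second matching by greedy choices, and the Berry–Esseen estimate by the ordinary central limit theorem.

**Organization.** Section 3 collects tools needed only for Theorems 3 and 4. Sections 4, 5, 6 and 7 prove Theorems 1, 3, 2 and 4, respectively.

## 3 Preliminaries

The following two facts are used only in Section 7.

**Lemma 3.1** (Hoeffding 1963). *If $S$ is a sum of $\ell$ independent random variables in $[0,1]$, then $\Pr[S\ge\mathbb ES+x]\le e^{-2x^2/\ell}$ for all $x>0$.*

**Lemma 3.2** (Central limit theorem; see Billingsley 1995, Theorem 27.2). *For each $n$, let $S_n$ be a finite sum of independent random variables in $[0,1]$, and suppose its standard deviation $\sigma_n$ tends to infinity. Then $(S_n-\mathbb ES_n)/\sigma_n$ converges in distribution to a standard normal variable.*

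### 3.1 Matchings in Random Bipartite Graphs

The next lemma applies the standard argument of Erdős and Rényi (1964) block by block, as in Manurangsi and Suksompong (2020). Put $\varepsilon=8\log n/(\alpha n)$.

**Lemma 3.3.** *Suppose the distributions are $(\alpha,\beta)$-PDF bounded, $r=O(\log n)$ and $rn\le m$. With high probability, the first $rn$ goods can be divided so that every agent gets $r$ goods, each worth at least $1-\varepsilon$ to her.*

*Proof.* Join agent $i$ to good $j$ if $u_i(j)\ge1-\varepsilon$. Edges appear independently, each with probability at least $8\log n/n$ for large $n$. Split the first $rn$ goods into $r$ blocks of size $n$.

If a block has no perfect matching with $N$, Hall's theorem gives $a\ge1$ agents and $b\ge1$ goods of the block, with $a+b=n+1$ and no edge between them. For a given $\ell=\min(a,b)$, there are at most $2\binom n\ell\binom n{\ell-1}\le2n^{2\ell}$ such choices. Each requires $ab\ge\ell n/2$ edges to be absent, which has probability at most $n^{-4\ell}$. So some block fails with probability at most $2r\sum_{\ell\ge1}n^{-2\ell}=o(1)$. ∎

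## 4 Envy-freeness for Large Number of Goods

Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

**Lemma 4.1.** *Let $D_1,\dots,D_m$ be independent random variables in $[-1,1]$. Put $P=\sum_j\mathbb E[D_j^+]$ and $Q=\sum_j\mathbb E[D_j^-]$. If $P\ge Q$, then*
$$\Pr\Big[\sum_jD_j<0\Big]\le e^{-(\sqrt P-\sqrt Q)^2}.$$

*Proof.* If $Q=0$, the probability is zero. Otherwise let $t=\sqrt{Q/P}\in(0,1]$. The convex function $t^x$ lies below its chords on $[-1,0]$ and $[0,1]$, so
$$t^x\le1+(t-1)x^++(1/t-1)x^-\qquad(-1\le x\le1).$$
By Markov's inequality, independence, and $1+y\le e^y$,
$$\Pr\Big[\sum_jD_j<0\Big]\le\prod_j\mathbb E\big[t^{D_j}\big]\le e^{(t-1)P+(1/t-1)Q}=e^{-(\sqrt P-\sqrt Q)^2}.\qquad∎$$

*Proof of Theorem 1.* Give each good to the agent who values it most. Ties have probability zero, and this allocation maximizes welfare. By symmetry, $P=\mathbb E[u_i(A_i)]$ and $Q=\mathbb E[u_i(A_k)]$ do not depend on the agents $i\ne k$.

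Let $w_j$ be the expected utility of good $j$ to its recipient, and put $g=\frac1m\sum_j(w_j-\mu_j)\ge0$. Computing the expected welfare and $\mathbb E[u_i(M)]$ gives
$$nP=\sum_jw_j,\qquad P+(n-1)Q=\sum_j\mu_j. \tag{1}$$
The first equation gives $P\le m/n$, and subtracting the second gives $P-Q\ge gm/n$. Hence
$$\sqrt P-\sqrt Q\ \ge\ \frac{P-Q}{2\sqrt{m/n}}\ \ge\ \frac g2\sqrt{\frac mn}.$$

Fix $i\ne k$. Let $D_j$ equal $u_i(j)$ if $j\in A_i$, $-u_i(j)$ if $j\in A_k$, and $0$ otherwise. Each $D_j$ depends only on good $j$, so these variables are independent. Their positive parts sum to $u_i(A_i)$ and their negative parts to $u_i(A_k)$. Lemma 4.1 and a union bound over $(i,k)$ give
$$\Pr[\text{some agent is envious}]\le n^2e^{-(\sqrt P-\sqrt Q)^2}\le n^2e^{-g^2m/(4n)}. \tag{2}$$

Finally, the maximum of $n$ draws from $\mathcal U_j$ has distribution function $F_j^n\le F_j^2$. Since $f_j\le\beta$,
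$$w_j-\mu_j=\int_0^1(F_j-F_j^n)\,dx\ \ge\ \frac1\beta\int_0^1F_j(1-F_j)f_j\,dx=\frac1{6\beta}. \tag{3}$$
Thus $g\ge1/(6\beta)$, which proves the first claim. If $n\le m/(432\beta^2\log m)$, the bound in (2) is at most $n^2/m^3\le1/m$. ∎

The following remarks concern the strength of the statement and are not part of the proof.

**Remark (distributions without a density bound).** The density bound enters only in (3). KKG's proof allows any non-atomic distributions, subject to a numerical condition. It takes $\mu_a<\mu_a^*$ with $Q\le\mu_am/n$ and $P\ge\mu_a^*m/n$, and requires
$$n\le\frac{\theta^2\mu_a\,m}{3\log(2m^3)},\qquad\text{where }\theta=\frac{\mu_a^*-\mu_a}{2\mu_a^*}.$$
Under this condition, $(\sqrt P-\sqrt Q)^2\ge\theta^2\mu_a^*m/n\ge3\log(2m^3)$. The first inequality in (2) then bounds the failure probability by $1/m$. So our argument covers every case that theirs does.

**Remark (the constant).** The constant in $n=O(m/\log m)$ cannot be arbitrary. When $m=n\log n-\omega(n)$, maximizing welfare is likely to leave an agent empty-handed (Manurangsi and Suksompong 2020, Proposition 3.2). Some uniformity over the goods is also necessary. If $\mathcal U_j$ is uniform on $[1-2^{-j},1]$, every agent prefers any larger bundle to any smaller one, so no envy-free allocation exists unless $n$ divides $m$.

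## 5 Envy-freeness for Small Number of Goods

*Proof of Theorem 3.* By Theorem 1 we may assume $m/\log m<432\beta^2n$. Then $m=rn$ with $3\le r=O(\log n)$. Take the allocation of Lemma 3.3. If $i$ envies $k$, then
$$\sum_{j\in A_k}\big(1-u_i(j)\big)<r-u_i(A_i)\le r\varepsilon.$$
The three smallest of these $r$ nonnegative terms sum to less than $3\varepsilon$. So there are three goods that both $i$ and $k$ value at least $1-3\varepsilon$. The probability that any two agents and three goods have this property is at most
$$n^2m^3(3\beta\varepsilon)^6=O\big((\log n)^9/n\big)=o(1).\qquad∎$$

## 6 Sampling with Large Number of Goods

*Proof of Theorem 2.* (a) The derivation of (1) and (2) used only symmetry among agents, independence across goods, and $g\ge0$. The first two properties hold for $\mathrm{Sample}(s)$. The recipient's utility for good $j$ is now the maximum of $s$ draws from $\mathcal U_j$, so $g=g_s\ge0$. Thus (2) is the stated bound.

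If the densities are at most $\beta$, then (3) holds with $s$ in place of $n$. If $\mathcal U_j$ has mass at least $\alpha$ at $1$, then $1-F_j\ge\alpha$ on $[0,1)$, and
$$\int_0^1(F_j-F_j^s)\,dx\ge\alpha\int_0^1F_j\,dx=\alpha(1-\mu_j).$$

(b) If $s=n$, the welfare is maximum. Otherwise, the probability that some good is worth less than $1-\eta$ to its recipient is at most $m(1-p)^s\le1/m$. Outside this event the welfare is at least $(1-\eta)m$, and no allocation has welfare above $m$. ∎

KKG's three sampling theorems follow from the choices below, with sample sizes rounded up and capped at $n$.

| KKG theorem | Distributions | $\eta$ | $p$ | Samples per good |
|---|---|---|---|---|
| 2.2 | mass at least $\alpha$ at $1$ | $0$ | $\alpha$ | $2\log m/\alpha$ |
| 2.3 | $(\alpha,\beta)$-PDF bounded | $0.1$ | $0.1\alpha$ | $20\log m/\alpha$ |
| 2.4 | $(\alpha,\beta)$-PDF bounded | $1/\log n$ | $\alpha/\log n$ | $2(\log m)^2/\alpha$ |

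In each row, the allocation is exactly envy-free with high probability once $m\ge Cn\log n$. In the last two rows $C$ depends only on $\beta$. In the first it depends on $\alpha$ and on a positive lower bound for $1-\bar\mu$, which KKG's proof also needs. For the second row, KKG obtain only $0.8$-approximate envy-freeness, though their constant does not depend on $\beta$.

## 7 Proportionality for Small Number of Goods

*Proof of Theorem 4.* Envy-free allocations are proportional, so by Theorem 1 we may assume $m=O(n\log n)$. Then $r=O(\log n)$. By Lemma 3.3, with high probability the first $rn$ goods give every agent utility at least $r(1-\varepsilon)=r-o(1)$. Call the other $m-rn$ goods *spare*. Any spare goods not assigned below may be allocated arbitrarily.

Let $T=\mathbb E[u_i(M)]$, so that $T\le rm/(r+1)<rn$. By Lemma 3.1, except with probability $ne^{-n^2/(200m)}=o(1)$,
$$\frac{u_i(M)}n\le\frac Tn+0.05\qquad\text{for all }i. \tag{4}$$

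**Case 1: at most $0.8n$ goods are spare.** Then $T/n\le r(r+0.8)/(r+1)\le r-0.1$. By (4), every proportional share is at most $r-0.05$, so all agents are already satisfied for large $n$.

**Case 2: more than $0.8n$ goods are spare.** Call agent $i$ *needy* if $u_i(M)>rn(1-\varepsilon)$. All other agents are already satisfied. A needy agent has $u_i(M)-T>-rn\varepsilon$, where $rn\varepsilon=O(\log^2n)=o(\sqrt m)$. On the other hand,
$$\operatorname{Var}[u_i(M)]\ge\sum_j\alpha\int_0^1(x-\mu_j)^2\,dx\ge\frac{\alpha m}{12}.$$
By Lemma 3.2, each agent is therefore needy with probability at most $1/2+o(1)$. These events are independent, so by Lemma 3.1 at most $0.6n$ agents are needy with high probability.

Go through the agents in the order $1,\dots,n$, and let each needy agent take her favorite remaining spare good, if there is one. The set of spare goods left at agent $i$'s turn depends only on the utilities of agents $1,\dots,i-1$. Hence the probability that this set has at least $0.2n$ goods, all worth less than $1/2$ to agent $i$, is at most $(1-\alpha/2)^{0.2n}=o(1/n)$.

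When at most $0.6n$ agents are needy, at least $0.2n$ spare goods remain throughout. So, with high probability, every needy agent gains at least $1/2$. Her utility is then at least $r+1/2-o(1)$, while her proportional share is at most $r+0.05$ by (4). ∎

## 8 Discussion and Future Work

For a rule that treats goods independently and agents symmetrically, the expected welfare alone controls the probability of envy, through (1) and (2). This is why non-identical distributions and sampling need no separate analysis. We have not revisited KKG's experiments or their appendix on chores. We have also not optimized the constant $432\beta^2$, and it would be interesting to determine the best possible dependence on $\beta$.
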